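\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Identification of Kronecker Networks\\ at the Oracle Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
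\maketitle

\begin{abstract}
We study dynamic networks whose Granger causality graph is the Kronecker product of two unknown graphs, while each edge carries its own unknown impulse response. The networks are Gaussian, have no exogenous input, satisfy known exponential stability bounds, and are observed along one trajectory of length $N$. Let $D\le N$ be a known bound on the mean degree and on the ratio between the sizes of the two factors. We give a polynomial-time estimator whose squared error per node is $O((D/N)\log(eN/D))$, whatever the number $n$ of nodes. For $D\le n$ this is the minimax rate, even for an oracle that knows the topology. Suppose in addition that $D$ bounds the largest degree, that every edge has strength at least a known $\beta\le1$, and that at least half of the vertices of each factor have a parent. Then both factors are recovered exactly, with high probability and in polynomial time, from $O(D^2\beta^{-2}\log^2(eD/\beta))$ samples. Without the Kronecker structure, both tasks require a number of samples growing like $\log n$, even at degree one.
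\end{abstract}

\section{Introduction}

Measurements taken at many sites of a large system are often summarized by a directed graph, with an edge from one signal to another when the past of the former improves the prediction of the latter \citep{granger}. Such a graph can be learned from a short record only if it has some structure. The usual assumption is sparsity, promoted by Gaussian priors \citep{chiuso} or by $\ell_1$ penalties \citep{bento,basu,fattahi}. For a first-order network with $n$ nodes, degree $D$ and nonzero coefficients of size at least $\beta$, \citet{fattahi} show that order $D^2\beta^{-2}\log n$ samples suffice under an incoherence condition. For general sparse networks the growth with $n$ is unavoidable; see Proposition~\ref{prop:lower} below, and \citet{kang} for other converse bounds.

Kronecker graphs \citep{leskovec} have more structure: they consist of modules that share one internal pattern. Most statistical results require the \emph{coefficients} of the model to be a Kronecker product, or a short sum of such products \citep{tsiligkaridis,quarks,chen,xu}. The network then has few parameters, but the dynamics of different modules are tied together. \citet{zorzi20,zorzi22} proposed to factorize only the \emph{support}. For Granger causality graphs, \citet{zorzi22} derives a maximum entropy kernel for the impulse responses and tunes it by minimizing a nonconvex negative log-marginal likelihood. The method does well in simulations. Its analysis concerns the sparsity of local minima for orthogonal regressors, and gives neither an error bound nor a sample size.

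Two questions are therefore left. How much data does a Kronecker topology save when no parameter is shared between edges? And can the saving be obtained without searching through exponentially many pairs of factors?

We answer these questions for exponentially stable Gaussian networks without exogenous input and with factors of comparable size. Let $N$ be the length of the trajectory, and let $D\le N$ bound the mean degree and the ratio between the sizes of the factors. The stability constants and $D$ are taken as known.
\begin{itemize}
\item A sequence of semidefinite programs estimates the impulse responses with squared error $O((D/N)\log(eN/D))$ per node (Theorem~\ref{thm:main}). For $D\le n$, an oracle that knows the topology has the same worst-case rate (Proposition~\ref{prop:lower}). Thus ignorance of a Kronecker topology costs only a constant factor, also in polynomial time. No incoherence, minimum edge strength or bound on individual degrees is needed.
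\item If all degrees are at most $D$, all edges have strength at least a known $\beta\le 1$, and at least half of the vertices of each factor have a parent, the topology is recovered exactly in polynomial time from $O(D^2\beta^{-2}\log^2(eD/\beta))$ samples (Theorem~\ref{thm:top}).
\end{itemize}
Neither bound depends on $n$: a record of fixed length suffices for arbitrarily large networks. To our knowledge, these are the first guarantees of this kind for a polynomial-time method when only the support factorizes.

Several ingredients come from earlier work. If one factor were known, the problem would resemble multi-task regression, where pooling many tasks removes the logarithm \citep{lounici}. The rearrangement that turns a Kronecker product into a rank-one matrix is due to \citet{vanloan}, and \citet{tsiligkaridis} penalize the nuclear norm of a rearranged covariance. Spectral and nuclear norm methods gain a logarithm over elementary methods for planted cliques and sparse principal components \citep{alon,ames,deshpande}. Gradient steps followed by approximate projections are studied by \citet{hegde}, and \citet{jain} show that enlarging the sparsity level compensates for ill-conditioning. We place the nuclear norm constraint on a \emph{mask} that multiplies the impulse responses, which leaves the responses themselves free. The main technical result (Theorem~\ref{thm:noise}) bounds the sampling error over all such masks with no logarithmic loss, although the data are correlated in space and time and the number of samples may stay bounded.

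Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} states the problem and its lower bounds. Section~\ref{sec:masks} develops the convex relaxation. Sections~\ref{sec:est} and~\ref{sec:top} treat the impulse responses and the topology, respectively. Section~\ref{sec:concl} concludes.

\subsection*{Notation}
For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For a vector, $\|\cdot\|_r$ is the $\ell_r$ norm. The entrywise product is $\circ$, and $|E|$ is the number of ones in a binary matrix $E$. For $G(z)=\sum_{s\ge1}G_sz^{-s}$ we put $\|G\|_2^2=\sum_s\|G_s\|_F^2$, and $\supp(G)$ is the binary matrix marking the nonzero entries of $G(z)$. For a random variable $\xi$ we write $\Es_r[\xi]=(\Es|\xi|^r)^{1/r}$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and depend only on the numbers $M,\rho$ of Assumption~\ref{ass:stab}.

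\section{Kronecker Models}\label{sec:model}

Let $p_1,p_2\ge2$, $n=p_1p_2$, $I_1=\{1,\dots,p_1\}$ and $I_2=\{1,\dots,p_2\}$. Consider the stationary process
\begin{equation}\label{eq:model}
y(t)=G(z)y(t)+e(t),\qquad G(z)=\sum_{s\ge1}G_sz^{-s},
\end{equation}
where $y(t)\in\Rs^n$ and $e$ is zero-mean white Gaussian noise with covariance $\Sigma$. The component in position $(h-1)p_2+k$ is $y_{hk}$, that is, node $k\in I_2$ of module $h\in I_1$. The impulse response from $y_{jl}$ to $y_{hk}$ is $g^{[hk,jl]}$. It is nonzero exactly when $y_{jl}$ conditionally Granger causes $y_{hk}$. When the product structure plays no role, nodes are indexed by $a,b\in\{1,\dots,n\}$.

\begin{assumption}\label{ass:stab}
For known constants $M\ge1$ and $\rho\in(0,1)$, we have $M^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M$ and
\[
\|G_s\|\le M\rho^s,\qquad \|H_s\|\le M\rho^s\quad\text{for all }s,\qquad\text{where }(I-G(z))^{-1}=\sum_{s\ge0}H_sz^{-s}.
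\]
We denote by $\Sc$ the set of transfer matrices $G$ satisfying these bounds.
\end{assumption}

Put $\kappa=M^3/(1-\rho)^2$. On the unit circle, both $I-G$ and its inverse have norm at most $M/(1-\rho)$. Hence the spectral density of $y$ has its eigenvalues in $[\kappa^{-1},\kappa]$. The same is true of the covariance matrix of any vector $x$ made of distinct samples $y_a(t)$. For such a vector and any scalar random variable $\xi$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bessel}
\|\Es[\xi x]\|_2^2\le\kappa\,\Es[\xi^2].
\end{equation}

\begin{definition}
$\Kc(D)$ is the set of strictly causal transfer matrices $G$ such that $\|G_s\|\le M\rho^s$ for all $s$ and, entrywise, $\supp(G)\le E_1\otimes E_2$ for some $E_i\in\{0,1\}^{p_i\times p_i}$ with $|E_1||E_2|\le Dn$.
\end{definition}

The number $D$ bounds only the mean degree. Hubs of arbitrary degree are allowed, although the norm bounds limit the total energy of the edges at any one node. The factors need not have self-loops or be acyclic. Throughout Sections~\ref{sec:masks}--\ref{sec:top} we require
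\begin{equation}\label{eq:range}
\max\{p_1/p_2,\;p_2/p_1\}\le D\le N.
\end{equation}
Some restriction on the sizes is needed, since a factor of size one would make the Kronecker constraint void. The first inequality always holds for $p_1=p_2$ and $D\ge1$, which includes the hierarchical networks of \citet{zorzi22}.

\section{Problem Formulation}\label{sec:problem}

\begin{problem}
Given $y(1),\dots,y(N)$, the sizes $p_1,p_2$ and the bounds $M,\rho,D$, estimate $G$ and its support in time polynomial in $n$ and $N$.
\end{problem}

The loss is the squared error per node, $n^{-1}\|\hat G-G\|_2^2$. Up to a factor $\kappa$, it equals the excess one-step prediction variance per node on a new trajectory. We first establish what an oracle can do, and what can be done with sparsity alone.

\begin{proposition}\label{prop:lower}
Let $\Sigma=I$.
\begin{enumerate}
\item[(i)] If $1\le D\le\min\{N,n\}$, there are $E_1,E_2$ with $|E_1||E_2|\le Dn$ such that every estimator, even one that is given $E_1$ and $E_2$, satisfies
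\[
\frac1n\Es\|\hat G-G\|_2^2\ge c\,\frac DN\log\frac{eN}{D}
\]
for some $G\in\Sc$ with $\supp(G)=E_1\otimes E_2$.
\item[(ii)] Let $n\ge6000$, and consider the networks in $\Sc$ whose in- and out-degrees are at most one. Every estimator has worst-case expected loss at least $c\min\{1,(\log n)/N\}$ over this class. If $\beta\le\rho$ and $N\le(\log n)/(4\beta^2)$, every estimator of the support fails with probability at least $1/2$ on some such network whose edges all have $\ell_2$ norm $\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We draw $G$ at random, with all edges going from a fixed set of sources to a disjoint fixed set of sinks. Then $(I-G)^{-1}=I+G$, so $G\in\Sc$ as soon as $\|G_s\|\le\rho^s$. Add to the data the whole trajectories of the sources, which are white noises. The Kullback--Leibler divergence from the model $G=0$ is then $N\|G\|_2^2/2$. Hence the mutual information between $G$ and the data is at most $N\max\|G\|_2^2/2$.

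(i) Let $d_2=\min\{p_2,\lfloor D\rfloor\}$, $d_1=\min\{\lfloor p_1/2\rfloor,\lfloor D/d_2\rfloor\}$ and $d=d_1d_2$. Then $D/3\le d\le D$. Let $E_1$ consist of $\lfloor p_1/(2d_1)\rfloor$ disjoint complete bipartite graphs with $d_1$ sources and $d_1$ sinks. Let $E_2$ have $\lfloor p_2/d_2\rfloor$ diagonal $d_2\times d_2$ blocks of ones. The product consists of $K$ disjoint complete bipartite graphs with $d$ sources and $d$ sinks, where $n/(8d)\le K\le n/(2d)$.

There is an absolute constant $C_0$ such that at least $90\%$ of the $d\times d$ sign matrices have norm at most $C_0\sqrt d$ \citep[Section 4.4]{vershynin}. Put
\[
\delta^2=\frac{\min\{0.4,\rho^2/C_0^2\}}{N},\qquad T_0=1+\Big\lfloor\frac{\log(N/D)}{2\log(1/\rho)}\Big\rfloor .
\]
For each bipartite block and each lag $s\le T_0$, independently, take $\delta$ times a uniformly chosen such sign matrix. Then $\|G_s\|\le\rho\sqrt{D/N}\le\rho^{T_0}$, so $G\in\Sc$. The $P=Kd^2T_0$ signs have joint entropy at least $P\log(1.8)\ge0.58P$, while the mutual information is at most $0.2P$. Let $\bar e$ be the expected fraction of signs that $\hat G$ gets wrong. By subadditivity and concavity of entropy, the binary entropy of $\bar e$ is at least $0.38$, so $\bar e\ge0.1$. Each wrong sign costs at least $\delta^2$. The risk is thus at least $0.1P\delta^2\ge cnDT_0/N$, and $T_0\ge c\log(eN/D)$.

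(ii) Let $n'=\lfloor n/2\rfloor$. Let $G_1$ be $\delta\le\rho$ times a uniform perfect matching from $n'$ sources to $n'$ sinks, and let the other lags vanish. Let $\bar e$ be the expected fraction of sinks whose parent is misidentified. Fano's inequality for each sink gives
\[
n'(\log n'-1)\le\log n'!\le n'N\delta^2/2+n'\log2+n'\bar e\log n'.
\]
Since $\log n'\ge\max\{8,\frac12\log n\}$, we get $\bar e\ge1/2$ whenever $N\delta^2\le\frac14\log n$. The choice $\delta=\beta$ proves the claim on supports. For the other claim take $\delta^2=\min\{\rho^2,(\log n)/(4N)\}$, and estimate each parent by the largest entry in the corresponding row of $\hat G_1$. Each mistake costs at least $\delta^2/2$.
\end{proof}

To reach the rate in (i) when $N\ll\log n$, evidence must be pooled across edges. The obstacle is circular: $E_2$ tells us which pairs of nodes to pool when testing an entry of $E_1$, and conversely. Nor can one average the coefficients, because their signs and lags vary from edge to edge. We shall pool their energies and relax both factors at once.

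\section{Convex Kronecker masks}\label{sec:masks}

For $X\in\Rs^{n\times n}$, let $\Rc(X)\in\Rs^{p_1^2\times p_2^2}$ be given by $[\Rc(X)]_{(h,j),(k,l)}=X_{(h,k),(j,l)}$. The matrix $\Rc(E_1\otimes E_2)$ has rank at most one and nuclear norm $\sqrt{|E_1||E_2|}$. For $X$ with nonnegative entries, define the \emph{width}
\begin{equation}\label{eq:width}
w(X)=\max\Big\{\frac1n\sum_{a,b}X_{ab},\ \ \frac{p_1+p_2}{2n}\|\Rc(X)\|_*,\ \ \frac1{N^2}\max_a\sum_bX_{ab},\ \ \frac1{N^2}\max_b\sum_aX_{ab}\Big\}.
\end{equation}
This function is convex and positively homogeneous, hence subadditive.

We truncate impulse responses at
\[
T=\Big\lceil\frac{\log(eN/D)}{2\log(1/\rho)}\Big\rceil,
\]
and identify $Z=[\,Z_1\ \cdots\ Z_T\,]\in\Rs^{n\times nT}$ with $\sum_{s\le T}Z_sz^{-s}$. We write $|Z|_{ab}^2=\sum_s[Z_s]_{ab}^2$ and, for $S\in\Rs^{n\times n}$, $S\circ Z=[\,S\circ Z_1\ \cdots\ S\circ Z_T\,]$. The width induces the norm
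\[
\|Z\|_\star=\max\Big\{\Big(\sum_{a,b}X_{ab}|Z|_{ab}^2\Big)^{1/2}:\ X_{ab}\ge0,\ w(X)\le1\Big\},
\]
which we also use for a single $n\times n$ block. By the definition and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:star}
\|Z\|_\star^2\le\sum_s\|Z_s\|_\star^2,\qquad\|uv^\top\|_\star\le N\|u\|_4\|v\|_4\quad(u,v\in\Rs^n).
\end{equation}
Finally, let $\Cc$ be the convex set of all $\Theta\in\Rs^{n\times nT}$ such that, for each $s$, $\|\Theta_s\|\le M\rho^s$ and every row and column of $\Theta_s$ has $\ell_1$ norm at most $NM\rho^s$.

The first lemma shows that hubs can be discarded at no cost in the rate.

\begin{lemma}\label{lem:hubs}
Assume \eqref{eq:range}. For every $G'\in\Kc(D)$ there are $\Theta^0\in\Cc$ and a binary matrix $X^0$ such that
\[
\supp(\Theta^0)\le X^0,\qquad w(X^0)\le D,\qquad\|\Theta^0-G'\|_2^2\le CnD/N.
\]
\end{lemma}

\begin{proof}
Let $E_1,E_2$ be factors for $G'$. In $E_i$, set to zero all rows and columns whose sums exceed $(N/D)|E_i|/p_i$. There are at most $p_iD/N$ such rows and as many such columns. Let $X^0$ be the Kronecker product of the resulting matrices. Its row and column sums are at most $N^2/D\le N^2$, and $|X^0|\le Dn$. By \eqref{eq:range},
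\[
\frac{p_1+p_2}{2n}\|\Rc(X^0)\|_*\le\frac{p_1+p_2}{2\sqrt{p_1p_2}}\sqrt D\le D.
\]
Thus $w(X^0)\le D$. For $s\le T$ put $\Theta^0_s=X^0\circ G'_s$. This is $G'_s$ with at most $2nD/N$ rows and $2nD/N$ columns set to zero. Therefore $\|\Theta_s^0\|\le M\rho^s$ and $\|\Theta^0_s-G'_s\|_F^2\le4M^2\rho^{2s}nD/N$. Each row and column of $\Theta^0_s$ has at most $N^2$ nonzero entries, so $\Theta^0\in\Cc$. The lags beyond $T$ contribute at most $Cn\rho^{2T}\le CnD/N$.
\end{proof}

Given $Z$ and a number $L\ge1$, we select edges through the program
\begin{equation}\label{eq:mask}
\hat X\in\operatorname*{arg\,max}\Big\{\sum_{a,b}\min\{X_{ab},1\}\,|Z|_{ab}^2:\ X_{ab}\ge0,\ w(X)\le LD\Big\},
\end{equation}
and we call $\hat S_{ab}=\min\{\hat X_{ab},1\}$ the \emph{mask} of $Z$. The objective is concave and piecewise linear, so \eqref{eq:mask} is a semidefinite program. The mask plays the role of the scale factors of a kernel: it decides how much each impulse response is shrunk. It need not be binary, nor a Kronecker product.

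\begin{lemma}\label{lem:mask}
Let $\supp(\Theta^0)\le X^0$, where $X^0$ is binary and $w(X^0)\le D$. For every decomposition $Z=\Theta^0+B+W$, the mask of $Z$ satisfies
\[
\|\hat S\circ Z-\Theta^0\|_F\le(1+L^{-1/2})\big(\|B\|_F+\sqrt{(L+1)D}\,\|W\|_\star\big).
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of entries where $X^0=1$. The matrix $X'=(1-1/L)\hat X+X^0$ is feasible in \eqref{eq:mask}. Moreover, $\min\{X'_{ab},1\}$ equals $1$ on $\Omega$ and is at least $(1-1/L)\hat S_{ab}$ elsewhere. Optimality of $\hat X$ yields
\begin{equation}\label{eq:miss}
\sum_{\Omega}(1-\hat S_{ab})|Z|_{ab}^2\le\frac1L\sum_{\Omega^c}\hat S_{ab}|Z|_{ab}^2.
\end{equation}
Put $V=B+W$, $\bar S_{ab}=\max\{\hat S_{ab},X^0_{ab}\}$ and $\nu^2=\sum_{a,b}\bar S_{ab}|V|_{ab}^2$. Checking $\Omega$ and $\Omega^c$ separately gives
\[
\hat S\circ Z-\Theta^0=\bar S\circ V-(X^0-X^0\circ\hat S)\circ Z.
\]
The first term has Frobenius norm at most $\nu$. Since $Z=V$ on $\Omega^c$, by \eqref{eq:miss} the second has norm at most $L^{-1/2}\nu$. Finally, $\bar S_{ab}\le1$ and $\bar S_{ab}\le\hat X_{ab}+X^0_{ab}$, so the triangle inequality gives $\nu\le\|B\|_F+\sqrt{(L+1)D}\|W\|_\star$.
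\end{proof}

It remains to control sampling errors in the norm $\|\cdot\|_\star$. From now on
\[
q=2\lceil\log n\rceil,\qquad\text{so that }n^{2/q}\le e.
\]
We use three known facts about standard Gaussian variables, with absolute constants and $r\ge2$.
\begin{itemize}
\item[(F1)] A polynomial $\xi$ of degree at most $d$ satisfies $\Es_r[\xi]\le(r-1)^{d/2}\Es_2[\xi]$ \citep[Chapter 5]{janson}.
\item[(F2)] A $\sigma$-Lipschitz function $\xi$ satisfies $\Es_r[\xi]\le\Es|\xi|+C\sigma\sqrt r$ \citep[Section 5.2]{vershynin}.
\item[(F3)] If $F$ is a standard Gaussian $p_1\times p_2$ matrix and $F'$ is fixed, then $\Es\|F\circ F'\|\le C(\sigma_1+\sigma_2+\sigma_*\sqrt{\log n})$. Here $\sigma_1$ and $\sigma_2$ are the largest Euclidean norms of a row and of a column of $F'$, and $\sigma_*$ is its largest entry in absolute value \citep[Theorem 3.1]{bandeira}.
\end{itemize}

\begin{theorem}\label{thm:noise}
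Let $u(t),v(t)\in\Rs^n$, $t=1,\dots,m$, be jointly Gaussian with zero mean. Suppose that the stacked vectors $u=(u(t))_{t\le m}$ and $v=(v(t))_{t\le m}$ each have a covariance matrix of norm at most $\sigma^2$. Then, with an absolute constant $C$,
\[
\Es_q\bigg[\Big\|\frac1m\sum_{t=1}^m\big(u(t)v(t)^\top-\Es[u(t)v(t)^\top]\big)\Big\|_\star\bigg]\le C\sigma^2\sqrt{\frac nm}\Big(1+\frac N{m^2}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to independent variables.} Write $\Bc(u,v)=\sum_tu(t)v(t)^\top$, and let $(u',v')$ be an independent copy of $(u,v)$. By Jensen's inequality,
\[
\Es_q\big[\|\Bc(u,v)-\Es\Bc(u,v)\|_\star\big]\le\Es_q\big[\|\Bc(u,v)-\Bc(u',v')\|_\star\big].
\]
The pairs $(u\pm u',v\pm v')/\sqrt2$ are again two independent copies of $(u,v)$. Substituting them shows that $\Bc(u,v)-\Bc(u',v')$ has the law of $\Bc(u,v')+\Bc(u',v)$. Next, add independent Gaussian vectors to $u$ and $v'$ so that their covariances become $\sigma^2I$. By Jensen's inequality this can only increase $\Es_q[\|\Bc(u,v')\|_\star]$. It therefore suffices to show that, for independent standard Gaussian vectors $f$ and $f'$,
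\begin{equation}\label{eq:goal}
\Es_q\big[\|\Bc(f,f')\|_\star^2\big]\le Cnm+CnN^2/m^3.
\end{equation}
We split the squared entries as
\[
[\Bc(f,f')]_{ab}^2=\sum_tf_a(t)^2f'_b(t)^2+U_{ab},\qquad U_{ab}=\sum_{t\ne s}f_a(t)f_a(s)f'_b(t)f'_b(s).
\]

\emph{Step 2: equal times.} The first sum is at most $(Y_a+Y_b')/2$, where $Y_a=\sum_tf_a(t)^4$ and $Y'_b=\sum_tf'_b(t)^4$. If $w(X)\le1$, the row sums of $X$ are at most $N^2$ and add up to at most $n$. Hence
\[
\sum_{a,b}X_{ab}Y_a\le6mn+N^2\sum_a(Y_a-6m)_+\le6mn+\frac{N^2}{(3m)^7}\sum_a(Y_a-3m)^8.
\]
The $Y_a$ are i.i.d.\ polynomials of degree four with mean $3m$ and variance $96m$. By (F1), $\Es_2[(Y_a-3m)^8]\le Cm^4$. Applying (F1) to the centered sum,
\[
\Es_q\Big[\sum_a(Y_a-3m)^8\Big]\le C(n+q^{16}\sqrt n)m^4\le Cnm^4.
\]
The same argument applies to $Y'$ and the column sums. So the equal-time terms obey \eqref{eq:goal}.

\emph{Step 3: distinct times.} If $w(X)\le1$, duality between the nuclear and spectral norms gives
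\[
\sum_{a,b}X_{ab}U_{ab}\le\frac{2n}{p_1+p_2}\|\Rc(U)\|.
\]
It remains to prove $\Es_q[\|\Rc(U)\|]\le Cm(p_1+p_2)$. Arrange $f(t)$ and $f'(t)$ as $p_1\times p_2$ matrices $F_t$ and $F_t'$. Then $\Rc(U)=\sum_{t\ne s}(F_t\circ F_s)\otimes(F'_t\circ F'_s)$. This is four times the average, over all $J\subseteq\{1,\dots,m\}$, of
\[
Q_J=\sum_{t\in J,\ s\notin J}(F_t\circ F_s)\otimes(F'_t\circ F'_s).
\]
Fix $J$. The trace of a Kronecker product factorizes, and the families $(F_t)$ and $(F'_t)$ are independent with the same law. Thus
\[
\Es\tr(Q_JQ_J^\top)^{q/2}=\sum_{\mathbf t\in J^q,\ \mathbf s\in(J^c)^q}\varphi(\mathbf t,\mathbf s)^2,
\]
where
\[
\varphi(\mathbf t,\mathbf s)=\Es\tr\big[(F_{t_1}\circ F_{s_1})(F_{t_2}\circ F_{s_2})^\top\cdots(F_{t_{q-1}}\circ F_{s_{q-1}})(F_{t_q}\circ F_{s_q})^\top\big].
\]
For a pairing $\pi$ of $\{1,\dots,q\}$, write $\pi\sim\mathbf t$ if $\mathbf t$ is constant on each pair of $\pi$. Since $J$ and $J^c$ are disjoint, Wick's formula gives
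\[
\varphi(\mathbf t,\mathbf s)=\sum_{\pi\sim\mathbf t,\ \pi'\sim\mathbf s}\psi(\pi,\pi').
\]
Here $\psi(\pi,\pi')\ge0$ counts the sequences of $q$ matrix positions in the expansion of the trace that are constant on the pairs of both $\pi$ and $\pi'$. It does not depend on $\mathbf t,\mathbf s$. Let $\varphi_0=\sum_{\pi,\pi'}\psi(\pi,\pi')$. Then $0\le\varphi(\mathbf t,\mathbf s)\le\varphi_0$. Each pairing is compatible with at most $m^{q/2}$ sequences, so $\sum_{\mathbf t,\mathbf s}\varphi(\mathbf t,\mathbf s)\le m^q\varphi_0$. Consequently
\[
\Es\|Q_J\|^q\le m^q\varphi_0^2.
\]
Now $\varphi_0$ is the value of $\varphi$ at constant sequences. So, for two independent standard Gaussian matrices $F,F'$, we have $\varphi_0\le n\Es\|F\circ F'\|^q$, and hence
\[
\Es_q[\|Q_J\|]\le e\,m\,\big(\Es_q[\|F\circ F'\|]\big)^2.
\]
Given $F'$, the map $F\mapsto\|F\circ F'\|$ is $\sigma_*$-Lipschitz. By (F2) and (F3), $\Es_q[\|F\circ F'\|]\le C\,\Es_q[\sigma_1+\sigma_2+\sigma_*\sqrt q]$. Taking a maximum over at most $n$ variables multiplies $\Es_q$ by at most $n^{1/q}\le\sqrt e$. A further use of (F2) therefore gives
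\[
\Es_q[\|F\circ F'\|]\le C(\sqrt{p_1}+\sqrt{p_2}+q)\le C\sqrt{p_1+p_2}.
\]
Averaging over $J$ completes the proof of \eqref{eq:goal}.
\end{proof}

For $m$ of order at least $\sqrt N$, the theorem says that even a mask chosen after seeing the data collects only $O(n/m)$ noise energy per unit of width. A mask fixed in advance collects the same order. For $m$ and $N$ bounded, this would fail without the nuclear norm term in \eqref{eq:width}, since the mask could then match large entries of the noise one by one.

\section{Impulse Response Estimation}\label{sec:est}

The estimator alternates gradient steps on the prediction error with masking, using consecutive portions of the trajectory. Set
\[
\gamma=1-\frac1{2\kappa^2},\qquad L=4\kappa^4,\qquad R=\Big\lceil\frac{\log(N/D)}{2\log(1/\gamma)}\Big\rceil,\qquad m_r=\Big\lfloor\frac{1-\gamma}2\gamma^{R-r}N\Big\rfloor,
\]
and $\tau_r=2\sum_{i<r}m_i$ for $r=1,\dots,R$. Note that $2\sum_rm_r\le N$ and, if $N>D$, $\gamma^R\le\sqrt{D/N}\le\gamma^{R-1}$. Since $D\ge1$ and $T\le C\log(eN)$, there is a constant $N_0=N_0(M,\rho)>1$ such that $N\ge N_0D$ implies
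\begin{equation}\label{eq:batch}
m_r\ge c\gamma^{R-r}N\ge c\sqrt N,\qquad m_r\ge2T\qquad(r=1,\dots,R).
\end{equation}
Let $x(t)=[\,y(t-1)^\top\ \cdots\ y(t-T)^\top]^\top$.

\medskip
\noindent\textbf{Algorithm 1.} If $N<N_0D$, return $\hat G=0$. Otherwise set $\Theta^{(0)}=0$ and, for $r=1,\dots,R$:
\begin{enumerate}
\item Compute
\begin{equation}\label{eq:grad}
Z=\Theta^{(r-1)}+\frac1{\kappa m_r}\sum_{t=\tau_r+m_r+1}^{\tau_r+2m_r}\big(y(t)-\Theta^{(r-1)}x(t)\big)x(t)^\top.
\end{equation}
\item Compute the mask $\hat S$ of $Z$ from \eqref{eq:mask}.
\item Let $\Theta^{(r)}$ be the Frobenius projection of $\hat S\circ Z$ onto $\Cc$.
\end{enumerate}
Return $\hat G=\Theta^{(R)}$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:stab} and condition \eqref{eq:range}, the output of Algorithm~1 satisfies
\begin{equation}\label{eq:main}
\frac1n\|\hat G-G\|_2^2\le C\,\frac DN\log\frac{eN}D+C\inf_{G'\in\Kc(D)}\frac1n\|G-G'\|_2^2,
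\end{equation}
both in expectation and with probability at least $1-n^{-2}$. In particular, if also $D\le n$, the minimax risk over $\Sc\cap\Kc(D)$ is of order $(D/N)\log(eN/D)$, and Algorithm~1 attains it.
\end{theorem}

\begin{proof}
If $N<N_0D$, the bound follows from $\|G\|_2^2\le Cn$. Otherwise fix $G'\in\Kc(D)$, take $\Theta^0$ from Lemma~\ref{lem:hubs}, and put $\zeta=\|G-\Theta^0\|_2$.

Consider round $r$, and abbreviate $\Theta=\Theta^{(r-1)}$, $m=m_r$, $\tau=\tau_r$. The matrix $\Theta\in\Cc$ depends only on the noise up to time $\tau$. Let $\tilde y$ be the stationary solution of \eqref{eq:model} driven by $e(t)$ for $t>\tau$ and by an independent copy of $e(t)$ for $t\le\tau$. Then $\tilde y$ has the law of $y$ and is independent of $\Theta$. Define $\tilde x$ and $\tilde Z$ from $\tilde y$ as $x$ and $Z$ were defined from $y$, with the same $\Theta$. Write $\bar Z=\Es[\tilde Z\mid\Theta]$ and
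\[
Z=\Theta^0+B+W,\qquad B=\bar Z-\Theta^0,\qquad W=(\tilde Z-\bar Z)+(Z-\tilde Z).
\]

\emph{The mean.} Let $\Gamma=\Es[x(t)x(t)^\top]$ and $\xi(t)=(G(z)-\Theta^0(z))y(t)$. Since $y(t)=\Theta^0x(t)+\xi(t)+e(t)$,
\[
B=(\Theta-\Theta^0)(I-\Gamma/\kappa)+\kappa^{-1}\Es[\xi(t)x(t)^\top].
\]
The eigenvalues of $\Gamma$ lie in $[\kappa^{-1},\kappa]$, and $\Es\|\xi(t)\|_2^2\le\kappa\zeta^2$. By \eqref{eq:bessel},
\begin{equation}\label{eq:B}
\|B\|_F\le(1-\kappa^{-2})\|\Theta-\Theta^0\|_F+\zeta.
\end{equation}

\emph{The fluctuation.} Given $\Theta$, the residual $\tilde u(t)=\tilde y(t)-\Theta\tilde x(t)$ is stationary and Gaussian. Its spectral density has norm at most $\kappa M^2/(1-\rho)^2$, because $\Theta\in\Cc$. Apply Theorem~\ref{thm:noise} to $\tilde u(t)$ and $\tilde y(t-s)$ for each $s\le T$. With \eqref{eq:star} and \eqref{eq:batch}, this gives $\Es_q[\|\tilde Z-\bar Z\|_\star]\le C\sqrt{nT/m}$.

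\emph{The dependence on the past.} When $N\ll\log n$, the laws of the data given different pasts need not be close in total variation, so we compare $Z$ and $\tilde Z$ directly. All times $t$ entering \eqref{eq:grad} satisfy $t\ge\tau+m/2$. At these times, Assumption~\ref{ass:stab} shows that the Gaussian vector $y(t)-\tilde y(t)$ has covariance of norm at most $C\rho^m$. By (F2) and $\sqrt q\le Cn^{1/4}$,
\[
\Es_{2q}[\|y(t)\|_4]\le Cn^{1/4},\qquad\Es_{2q}[\|y(t)-\tilde y(t)\|_4]\le C\rho^{m/2}n^{1/4}.
\]
The $\ell_1$ bounds in $\Cc$ and the Riesz--Thorin theorem give $\|\Theta_sv\|_4\le NM\rho^s\|v\|_4$ for every $v$. Hence, with $u(t)=y(t)-\Theta x(t)$,
\[
\Es_{2q}[\|\tilde u(t)\|_4]\le CNn^{1/4},\qquad\Es_{2q}[\|u(t)-\tilde u(t)\|_4]\le CN\rho^{m/2}n^{1/4}.
\]
Use $ux^\top-\tilde u\tilde x^\top=(u-\tilde u)x^\top+\tilde u(x-\tilde x)^\top$, then \eqref{eq:star} and the Cauchy--Schwarz inequality. Since $N\le Cm^2$, we obtain
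\[
\Es_q[\|Z-\tilde Z\|_\star]\le CN^2\rho^{m/2}\sqrt{nT}\le C\sqrt{nT/m}.
\]

\emph{The recursion.} Let $\varepsilon_r=\Es_q[\|\Theta^{(r)}-\Theta^0\|_F]$. The projection does not increase the distance to $\Theta^0\in\Cc$, and $(1+L^{-1/2})(1-\kappa^{-2})\le\gamma$. Lemma~\ref{lem:mask}, \eqref{eq:B} and the two bounds above yield
\begin{equation}\label{eq:rec}
\varepsilon_r\le\gamma\varepsilon_{r-1}+2\zeta+C\sqrt{nDT/m_r}.
\end{equation}
Since $\varepsilon_0\le C\sqrt n$, iteration and \eqref{eq:batch} give
\[
\varepsilon_R\le C\gamma^R\sqrt n+C\zeta+C\sqrt{\frac{nDT}N}\sum_{r=1}^R\gamma^{(R-r)/2}\le C\zeta+C\sqrt{\frac{nDT}N}.
\]
Now $\zeta\le\|G-G'\|_2+C\sqrt{nD/N}$ and $T\le C\log(eN/D)$. Thus $\Es_q[\|\hat G-G\|_2]^2/n$ is bounded by the right-hand side of \eqref{eq:main}. As $q\ge2$, the bound holds in expectation. Markov's inequality gives it, with $C$ multiplied by $e^2$, outside an event of probability $e^{-q}\le n^{-2}$. The last claim follows from Proposition~\ref{prop:lower}(i).
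\end{proof}

\begin{remark}[Running time]
There are $O(\log N)$ rounds, each with two semidefinite programs of size polynomial in $n$ and $T$. Their feasible sets are bounded and contain explicit balls. Feasible points with objective error at most $1/N$ can therefore be found in time polynomial in $n$, $N$ and the bit length of the data \citep{gls}. Such errors add $1/N$ to the right-hand side of \eqref{eq:miss} and move the projection by at most $N^{-1/2}$. They add at most $2N^{-1/2}$ to \eqref{eq:rec}, which is absorbed by its last term.
\end{remark}

\begin{remark}
The true network in Theorem~\ref{thm:main} need not belong to $\Kc(D)$, or even be sparse. A departure from the Kronecker structure costs a constant times its own energy.
\end{remark}

\section{Topology Estimation}\label{sec:top}

A small average error leaves room for a small fraction of wrong edges. We now remove all of them, under the following hypotheses.

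\begin{assumption}\label{ass:top}
We have $\supp(G)=E_1\otimes E_2$. All in- and out-degrees of this graph are at most $D$. At least half of the rows of each $E_i$ are nonzero. Every nonzero impulse response satisfies $\|g^{[hk,jl]}\|_2\ge\beta$, for a known $\beta\in(0,1]$.
\end{assumption}

Each row and column of $E_1$ and $E_2$ then has at most $D$ ones. The condition on nonzero rows ensures that every edge of one factor is repeated many times in the network. Put $\Lambda=\log(eD/\beta)$ and
\[
T_1=\Big\lceil\frac{\log\big(16\kappa^2M/((1-\rho)\beta)\big)}{\log(1/\rho)}\Big\rceil,\qquad\lambda=\frac\beta{24\kappa\sqrt{DT_1}},\qquad A=\frac{M\sqrt D}{1-\rho}.
\]
Note that $T_1\le C\Lambda$. Angle brackets denote averages over the $N_1=N-T_1$ times $t=T_1+1,\dots,N$. We describe the estimate of $E_1$; that of $E_2$ is obtained by exchanging the two indices.

\medskip
\noindent\textbf{Algorithm 2.}
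\begin{enumerate}
\item Run Algorithm~1. Set $[\tilde E_2]_{kl}=1$ if $\sum_{h,j}\|\hat g^{[hk,jl]}\|_2^2\ge p_1\beta^2/8$, and $[\tilde E_2]_{kl}=0$ otherwise. For $k\in I_2$, let $x^k(t)$ collect the samples $y_{jl}(t-s)$ with $j\in I_1$, $[\tilde E_2]_{kl}=1$ and $1\le s\le T_1$. For a vector indexed like $x^k$, a subscript $j$ denotes the block belonging to module $j$.
\item Treat each $h\in I_1$ separately. Given a set $\Ac\subseteq I_1$, let $\hat\theta^k$ minimize
\begin{equation}\label{eq:lasso}
\tfrac12\big\langle(y_{hk}(t)-\theta^\top x^k(t))^2\big\rangle+\lambda\|\theta\|_1\quad\text{subject to }\|\theta\|_1\le A,\quad\theta_j=0\ (j\notin\Ac).
\end{equation}
Put $\hat c^k=\langle x^k(t)(y_{hk}(t)-\hat\theta^{k\top}x^k(t))\rangle$. Say that $k$ \emph{votes} for $j\notin\Ac$ if $\|\hat c^k_j\|_\infty>\lambda$. Starting from $\Ac=\emptyset$, repeat $\lfloor D\rfloor$ times: solve \eqref{eq:lasso} for all $k$, and add to $\Ac$ every $j$ with at least $p_2/(4D)$ votes.
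\item Solve \eqref{eq:lasso} with the final $\Ac$. Set $[\hat E_1]_{hj}=1$ if $\|\hat\theta^k_j\|_2\ge\beta/2$ for at least $p_2/4$ indices $k$, and $[\hat E_1]_{hj}=0$ otherwise.
\end{enumerate}
Besides Algorithm~1, this requires $O(nD)$ convex quadratic programs of polynomial size.

\begin{theorem}\label{thm:top}
Suppose that Assumptions~\ref{ass:stab} and~\ref{ass:top} hold and that $D\ge\max\{p_1/p_2,p_2/p_1\}$. There is a constant $C_1=C_1(M,\rho)$ such that, if
\[
N\ge C_1\frac{D^2}{\beta^2}\log^2\frac{eD}\beta,
\]
then $\hat E_1=E_1$ and $\hat E_2=E_2$ with probability at least $1-3n^{-2}$.
\end{theorem}

\begin{proof}
We take $C_1$ large enough that \eqref{eq:range} holds and $N_1\ge N/2$. The proof uses two events and is deterministic on their intersection, so the data can be reused between the steps.

\emph{Step 1: most rows of $\tilde E_2$ are correct.} We have $G\in\Kc(D)$. By Theorem~\ref{thm:main}, for large $C_1$,
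\begin{equation}\label{eq:event1}
\|\hat G-G\|_2^2\le\frac{n\beta^2}{320D}
\end{equation}
with probability at least $1-n^{-2}$. The sum $\sum_{h,j}\|g^{[hk,jl]}\|_2^2$ vanishes if $[E_2]_{kl}=0$, and is at least $p_1\beta^2/2$ otherwise. So each wrong entry of $\tilde E_2$ contributes at least $p_1\beta^2/8$ to the left-hand side of \eqref{eq:event1}. At most $p_2/(40D)$ rows of $\tilde E_2$ are therefore wrong.

\emph{Step 2: most local covariances are accurate.} Define
\[
\delta=\frac\lambda{4A},\qquad\bar s=\frac{40D^2\kappa^2A^2}{\lambda^2}+D+2,\qquad\eta=\frac1{40D\bar s^2}.
\]
Then $\delta\le1$, $N_1\delta^2\ge cC_1\Lambda$ and $\log(1/\eta)\le C\Lambda$. Let $J_k=\{k\}\cup\{l:[E_2]_{kl}=1\}$. Call $(j,j',k)$ \emph{inaccurate} if one of the averages
\[
\langle y_{jl}(t-s)\,y_{j'l'}(t-s')\rangle,\qquad l,l'\in J_k,\quad0\le s,s'\le T_1,
\]
differs from its expectation by more than $\delta$. We claim that, with probability at least $1-n^{-2}$, each pair $(j,j')$ has fewer than $\eta p_2$ inaccurate indices $k$.

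Suppose that a given pair has at least $\eta p_2$ of them. Each $J_k$ meets at most $(D+1)^2$ of the sets $J_{k'}$, itself included. We can thus select $\mu=\lceil\eta p_2/(D+1)^2\rceil$ inaccurate indices with disjoint sets $J_k$. For each of them, select one deviating average and the sign of its deviation. The number of possible selections is at most
\[
\binom{p_2}\mu\big(2(D+1)^2(T_1+1)^2\big)^\mu\le e^{C\mu\Lambda}.
\]
For a fixed selection, the signed sum of the averages is a quadratic form in distinct samples of $y$. By disjointness, its matrix $Q$ has at most one nonzero entry in each row and column, with $\|Q\|\le1/N_1$ and $\|Q\|_F^2=\mu/N_1$. The Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin} bounds the probability of a deviation larger than $\mu\delta$ by
\[
2\exp\Big(-c\min\Big\{\frac{\mu^2\delta^2}{\kappa^2\|Q\|_F^2},\frac{\mu\delta}{\kappa\|Q\|}\Big\}\Big)\le2e^{-c\mu N_1\delta^2}\le2e^{-cC_1\mu\Lambda}.
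\]
Moreover $n\le Dp_2^2$ and $p_2\le\mu(D+1)^2/\eta$, so $\log n\le C\mu\Lambda$. For large $C_1$, a union bound over the selections and the $p_1^2$ pairs proves the claim.

Assume from now on that the events of Steps 1 and 2 hold, and fix $h$. For $\Uc\subseteq I_1$, call $k$ \emph{good for} $\Uc$ if row $k$ of $\tilde E_2$ is correct and no $(j,j',k)$ with $j,j'\in\Uc$ is inaccurate. If $|\Uc|\le\bar s$, all but at most $p_2/(20D)$ indices are good for $\Uc$. Let $c^k$ be the vector $\Es[x^k(t)(y_{hk}(t)-\theta^\top x^k(t))]$, computed with the regressors and $\theta$ held fixed and then evaluated at $\theta=\hat\theta^k$. If $k$ is good for $\Uc\supseteq\Ac\cup\{h\}$, then
\begin{equation}\label{eq:acc}
\|\hat c^k_j-c^k_j\|_\infty\le(1+A)\delta\le\lambda/2\qquad(j\in\Uc).
\end{equation}

\emph{Step 3: the set $\Ac$ stays small.} Suppose that $|\Ac|\le\bar s-D-2$ at the start of a round, and that $j$ is added. At least $p_2/(4D)-p_2/(20D)=p_2/(5D)$ of its votes come from indices good for $\Ac\cup\{h,j\}$. By \eqref{eq:acc}, these satisfy $\|c^k_j\|_\infty>\lambda/2$. On the other hand, \eqref{eq:bessel} gives $\|c^k\|_2^2\le\kappa^2(1+A^2)\le2\kappa^2A^2$. So for each $k$ this inequality can hold for at most $8\kappa^2A^2/\lambda^2$ blocks $j$. Counting pairs $(k,j)$ shows that the round adds at most $40D\kappa^2A^2/\lambda^2$ elements. By induction, $|\Ac|\le\bar s-D-2$ throughout.

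\emph{Step 4: every parent enters $\Ac$.} Let $\Pc=\{j:[E_1]_{hj}=1\}$, and let $k$ be good for $\Uc=\Ac\cup\Pc\cup\{h\}$, a set of size at most $\bar s$. Let $\theta^*$ collect the true coefficients of $x^k(t)$ in the equation for $y_{hk}(t)$. Its support $\Omega$ has at most $DT_1$ elements, and $\|\theta^*\|_1\le A$. By the choice of $T_1$, the coefficients at lags beyond $T_1$ have $\ell_2$ norm at most $\beta/(16\kappa^2)$. With $\Delta=\theta^*-\hat\theta^k$ and $\Gamma^k$ the covariance of $x^k(t)$, inequality \eqref{eq:bessel} therefore gives
\[
c^k=\Gamma^k\Delta+b,\qquad\|b\|_2\le\beta/(16\kappa).
\]

Suppose that $k$ votes for no element of $\Pc\setminus\Ac$. The restriction $\theta^*_\Ac$ of $\theta^*$ to the blocks in $\Ac$ is feasible in \eqref{eq:lasso}. First-order optimality and the absence of votes give, respectively,
\[
\hat c^{k\top}(\theta^*_\Ac-\hat\theta^k)\le\lambda(\|\theta^*_\Ac\|_1-\|\hat\theta^k\|_1),\qquad\hat c^{k\top}(\theta^*-\theta^*_\Ac)\le\lambda\|\theta^*-\theta^*_\Ac\|_1.
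\]
Add these inequalities and use \eqref{eq:acc}, noting that $\Delta$ is supported on blocks in $\Uc$. As in the usual analysis of the Lasso \citep{bickel},
\[
\kappa^{-1}\|\Delta\|_2^2-\|b\|_2\|\Delta\|_2\le c^{k\top}\Delta\le\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta_\Omega\|_1-\|\Delta_{\Omega^c}\|_1\big)\le\tfrac32\lambda\sqrt{DT_1}\|\Delta\|_2.
\]
Hence
\begin{equation}\label{eq:close}
\|\hat\theta^k-\theta^*\|_2\le\beta/8.
\end{equation}

If row $k$ of $E_2$ is nonzero, then $\|\theta^*_j\|_2\ge15\beta/16$ for every $j\in\Pc$. In that case \eqref{eq:close} forces $\Pc\subseteq\Ac$. So, as long as $\Pc\not\subseteq\Ac$, each good index with a nonzero row votes for a missing parent. There are at least $0.45p_2$ such indices and at most $D$ parents. Some missing parent thus receives at least $p_2/(4D)$ votes and is added. After $\lfloor D\rfloor$ rounds, $\Pc\subseteq\Ac$.

\emph{Step 5: the final decision.} Since $\Pc\setminus\Ac$ is now empty, \eqref{eq:close} holds for every good $k$. If $j\in\Pc$, at least $0.45p_2$ indices have $\|\hat\theta^k_j\|_2\ge13\beta/16$. If $j\notin\Pc$, only indices that are not good can have $\|\hat\theta^k_j\|_2\ge\beta/2$, and there are at most $p_2/20$ of them. Hence row $h$ of $\hat E_1$ is correct.

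The argument for $\hat E_2$ uses the same event \eqref{eq:event1} and the analogue of the event in Step 2. The total failure probability is at most $3n^{-2}$.
\end{proof}

For fixed $D$ and $\beta\le\rho$, a single value of $N$ therefore gives exact recovery with probability tending to one as the network grows. By Proposition~\ref{prop:lower}(ii), no method achieves this over all sparse networks.

\section{Conclusions}\label{sec:concl}

For exponentially stable Gaussian networks with factors of comparable size, a Kronecker topology removes the size of the network from the sample complexity, even though no dynamics are shared between edges. The impulse responses can be estimated in polynomial time at the worst-case rate of an oracle that knows the graph. Under Assumption~\ref{ass:top}, the graph itself can be recovered exactly from a record whose length does not depend on the number of nodes.

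The results have limits. They assume that the assignment of nodes to modules is known, as in \citet{zorzi22}, and they do not cover exogenous inputs. They concern new estimators and give no guarantee for the marginal likelihood method. The constants have not been optimized and are large, and we have not tested the algorithms numerically. The rate in Theorem~\ref{thm:main} is optimal, but we do not claim this for the dependence on $D$ and $\beta$ in Theorem~\ref{thm:top}. Whether the oracle rate can be attained in polynomial time when the ratio of the factor sizes is much larger than the mean degree remains open.

\end{document}
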